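# Regularization thresholds for integer transport from a single cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a transport problem with integer margins, a unique linear-optimal plan, and a separable quadratic regularizer with positive weights. Known cycle formulas give the regularization levels at which this plan stops being optimal, both over the transport polytope and over each grid of mesh $1/q$. We prove both formulas by one short argument. Below the relevant threshold, every other plan is strictly improved by a step along a single cycle toward the linear optimum. No other plan can therefore be a minimizer. The same expansion that measures this step shows that the thresholds are exact. The proof requires no dual potentials, flow decomposition, or optimality criterion, and it covers uniqueness and ties at the thresholds. We also include the deduction of the exact replication law when the continuous threshold is finite.

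## 1 Introduction

A unique linear-optimal transport plan survives a small quadratic penalty. When the margins are integer, requiring flows to lie on a grid can make it survive longer. For a separable penalty with positive weights, the main theorem of [1, Theorem 2] expresses the continuous and grid thresholds as minima over residual cycles. One direction is immediate, since an improving cycle rules out optimality. The work lies in showing that these cycles account for all competing plans.

We prove this by starting at a minimizer of the regularized problem and moving toward the linear optimum. If the two plans differ, their difference contains a cycle. Below the threshold, undoing that cycle strictly lowers the cost, which is impossible at a minimizer. This gives optimality and uniqueness together. The continuous and grid cases differ only in what is known about the step length: it is positive in the first case and at least $1/q$ in the second.

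Earlier arguments certify the linear optimum against every competitor. On the grid, [1] uses the classical criterion for convex-cost flows [2, 3]. Its proof constructs shortest-path potentials, minimizes a quadratic in each coordinate, and adds a sign-conforming cycle decomposition to obtain uniqueness. The continuous case is treated separately, through another decomposition, a first-order condition, and strict convexity. The shortest alternative we know is to specialize the test-set argument of Murota, Saito and Weismantel [4]; see also [5]. That route avoids potentials, but it decomposes the whole difference of two plans into conforming cycles and sums a superadditivity inequality over the pieces. The proof below needs neither the decomposition nor the summation. In their place it uses the existence of a minimizer and continuity in the regularization parameter.

The individual ideas have precedents. Finding a cycle by following arcs is the first step of flow decomposition [2, Theorem 3.5]. Our cost inequality is a quadratic instance of the superadditivity in [4, 5], and a related exchange is used for cost sensitivity in [1, Proposition 7]. Essid and Solomon [6, Proposition 4] perturb a regularized flow toward a linear optimum, using path decompositions, to prove continuous persistence for small regularization. González-Sanz and Nutz [7, Theorem 2.5] determine the exact continuous threshold for general polytopes. The contribution here is the observation that one such step already gives both exact thresholds. The theorem statements are those of [1], and no cited result is used in the proofs.

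Section 2 fixes the notation and constructs the step. Section 3 proves the threshold theorem, and Section 4 deduces the replication law.

## 2 Transport grids and the return step

Fix $n,m\ge2$ and positive integer vectors $\mu\in\mathbb Z^n$, $\nu\in\mathbb Z^m$ with equal totals. For each positive integer $q$, let

$$
P=\Big\{x\in\mathbb R_+^{n\times m}:\ \sum_jx_{ij}=\mu_i,\ \sum_ix_{ij}=\nu_j\Big\},\qquad P_q=P\cap q^{-1}\mathbb Z^{n\times m}.
$$

With $e=(i,j)$ denoting the connection from origin $i$ to destination $j$, the objective is

$$
F_t(x)=c\cdot x+tQ(x),\qquad Q(x)=\sum_eb_ex_e^2,\qquad b_e>0,\quad t\ge0.
$$

Throughout, $c\cdot x$ is assumed to have a unique minimizer $x^0$ over $P$.

Consider a directed simple cycle of length at least four that alternates between origins and destinations. Its *signed cycle* is the matrix $g$ with $g_{ij}=1$ for each step $i\to j$, with $g_{ij}=-1$ for each step $j\to i$, and with zeros elsewhere. All row and column sums of $g$ vanish. Let $\mathcal G$ be the finite set of signed cycles such that $x^0_e>0$ whenever $g_e=-1$.

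The plan $x^0$ is integral, for the usual reason. Since the margins are integer, no row or column has exactly one fractional entry. Any fractional entries would therefore support a signed cycle $g$. Both $x^0\pm\delta g$ would lie in $P$ for small $\delta>0$, and one would have linear cost at most $c\cdot x^0$, contradicting uniqueness.

It follows that $x^0\in P_q$. For $g\in\mathcal G$, we also have $x^0+\lambda g\in P$ for $0\le\lambda\le1$, and $x^0+g/q\in P_q$. Put

$$
A_g=c\cdot g,\qquad D_g=-2\sum_eb_ex^0_eg_e,\qquad S_g=\sum_eb_eg_e^2,
$$

and

$$
M_g(t,\lambda)=A_g-t(D_g-\lambda S_g).
$$

Here $S_g>0$, and comparing $x^0$ with $x^0+g$ shows that $A_g>0$. Expanding the squares gives, for every matrix $y$,

$$
F_t(y+\lambda g)-F_t(y)=\lambda M_g(t,\lambda)+2t\lambda\sum_eb_e\,(y_e-x^0_e)\,g_e. \tag{1}
$$

**Lemma 1 (Return step).** *For every $x\in P\setminus\{x^0\}$ there are $g\in\mathcal G$ and $\lambda>0$ such that $y=x-\lambda g$ belongs to $P$ and*

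$$
F_t(x)-F_t(y)\ge\lambda M_g(t,\lambda)\qquad(t\ge0). \tag{2}
$$

*If $x\in P_q$, then in addition $y\in P_q$ and $\lambda\ge1/q$.*

*Proof.* Let $h=x-x^0\neq0$. Draw an arc $i\to j$ when $h_{ij}>0$ and an arc $j\to i$ when $h_{ij}<0$. The rows and columns of $h$ sum to zero, so every node with an incoming arc has an outgoing arc. Follow arcs until a node repeats. This produces a simple cycle, of length at least four because no connection carries both orientations. Its signed cycle $g$ has the sign of $h$ on its support. In particular, $g_e=-1$ implies $x^0_e>x_e\ge0$, so $g\in\mathcal G$.

Set $\lambda=\min\{|h_e|:g_e\ne0\}$ and $y=x-\lambda g$. The margins are unchanged and each $y_e$ lies between $x^0_e$ and $x_e$, so $y\in P$. On the support of $g$,

$$
(y_e-x^0_e)g_e=|h_e|-\lambda\ge0,
$$

so (1) gives (2). If $x\in P_q$, every entry of $h$ is a multiple of $1/q$, and hence so is $\lambda$. ∎

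## 3 The continuous and grid thresholds

A minimum over an empty set is understood to be $+\infty$.

**Theorem 2 (Exact thresholds; [1, Theorem 2]).** *Let the margins be positive integers, let all $b_e>0$, and let $x^0$ be the unique linear optimum. Set*

$$
\tau=\min_{g\in\mathcal G:\,D_g>0}\frac{A_g}{D_g},\qquad
\theta_q=\min_{g\in\mathcal G:\,D_g>S_g/q}\frac{A_g}{D_g-S_g/q}. \tag{3}
$$

*For every real $t\ge0$ and every positive integer $q$, the following hold.*

*(a) If $t\le\tau$, then $x^0$ is the only minimizer of $F_t$ over $P$. If $t>\tau$, it is not a minimizer.*

*(b) If $t<\theta_q$, then $x^0$ is the only minimizer of $F_t$ over $P_q$. If $t=\theta_q<\infty$, it is one of at least two minimizers. If $t>\theta_q$, it is not a minimizer.*

*(c) If $\tau$ is finite, then $\tau<\theta_q\le\infty$. If $\tau$ is infinite, so is $\theta_q$.*

*Proof.* Since every $A_g$ is positive, both thresholds are positive. For all $g\in\mathcal G$, definition (3) gives $M_g(t,0)\ge0$ when $t\le\tau$, and $M_g(t,1/q)>0$ when $t<\theta_q$. At $t=0$ the claims in (a) and (b) are the hypothesis on $x^0$, so take $t>0$.

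Let $x$ minimize $F_t$, either over $P$ with $t\le\tau$ or over $P_q$ with $t<\theta_q$. A minimizer exists by compactness. Suppose $x\ne x^0$, and take $g,\lambda,y$ from Lemma 1. In the two cases, respectively,

$$
M_g(t,\lambda)>M_g(t,0)\ge0,\qquad M_g(t,\lambda)\ge M_g(t,1/q)>0.
$$

By (2), $y$ is a strictly cheaper feasible plan, a contradiction. Thus $x=x^0$. If $\theta_q$ is finite, letting $t\uparrow\theta_q$ in $F_t(x^0)\le F_t(z)$ for each $z\in P_q$ shows that $x^0$ is still optimal at $\theta_q$.

For exactness, take $y=x^0$ in (1):

$$
F_t(x^0+\lambda g)-F_t(x^0)=\lambda M_g(t,\lambda).
$$

If $t>\tau$ and $g$ attains $\tau$, this difference is negative for small $\lambda>0$. If $g$ attains $\theta_q$ and $\lambda=1/q$, it is zero at $t=\theta_q$ and negative for $t>\theta_q$. This completes (a) and (b).

Finally, if $\theta_q$ is finite and attained by $g$, then $D_g>S_g/q>0$, so $\tau\le A_g/D_g<\theta_q$. Both parts of (c) follow. ∎

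The two thresholds thus come from the same quantity $M_g(t,\lambda)$, evaluated at the lower limit of the available step lengths. That limit is attained on a grid, which produces the tie at $\theta_q$. It is not attained over $P$, which is why uniqueness persists at $\tau$.

**Remark 1 (Flows with bounds).** The proof also covers the extension in [1, Remark 1] to a bounded network flow polytope with integer balances, integer bounds $\ell\le x\le u$, and a unique linear optimum. Loops and pairs of distinct arcs with the same endpoints now count as cycles. A signed cycle belongs to $\mathcal G$ if $x^0_e<u_e$ wherever $g_e=1$ and $x^0_e>\ell_e$ wherever $g_e=-1$. In Lemma 1, keep the arcs with $h_e>0$ and reverse those with $h_e<0$. Conservation of flow supplies the cycle, and $y$ respects the bounds because it lies coordinatewise between $x^0$ and $x$. The remaining steps are unchanged.

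## 4 The thresholds under replication

The substitution $z=qx$ identifies $P_q$ with the integer plans having margins $q\mu,q\nu$, and

$$
c\cdot z+sQ(z)=qF_{qs}(x).
$$

In terms of the unscaled coefficient $s$, the continuous and integer thresholds of the replicated problem are therefore $\tau/q$ and $\theta_q/q$. Their comparison uses only (3). We include it for completeness, working with the reciprocal form noted in [1, equation (15)].

**Theorem 3 (Replication law; [1, Theorem 5]).** *Under the assumptions of Theorem 2, suppose that $\tau$ is finite. For $g\in\mathcal G$ with $D_g>0$, write $\alpha_g=A_g/D_g$ and $\rho_g=S_g/D_g$, and let $\rho_*=\min\{\rho_g:\alpha_g=\tau\}$.*

*The sequence $\theta_q$ is nonincreasing with limit $\tau$, and it decreases strictly from its first finite term onward. Its finite terms are those with $q>\min_{g:D_g>0}\rho_g$. Whenever $q>\rho_*$,*

$$
0<\theta_q-\tau\le\frac{\tau\rho_*}{q-\rho_*}. \tag{4}
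$$

*For all sufficiently large $q$, the upper bound is an equality, so that $\theta_q=\tau/(1-\rho_*/q)$. In particular,*

$$
q(\theta_q-\tau)=q^2\Big(\frac{\theta_q}{q}-\frac{\tau}{q}\Big)\longrightarrow\tau\rho_*. \tag{5}
$$

*Proof.* With $1/\infty=0$, definition (3) reads

$$
\frac1{\theta_q}=\max\{0,L(1/q)\},\qquad
L(\varepsilon)=\max_{g:\,D_g>0}\frac{1-\rho_g\varepsilon}{\alpha_g}.
$$

The function $L$ is a maximum of finitely many lines with negative slopes. It is therefore continuous and strictly decreasing, and $L(0)=1/\tau$. Also, $L(1/q)>0$ exactly when $q$ exceeds some $\rho_g$. This proves the claims on monotonicity, convergence and finiteness.

One of the lines is $L_*(\varepsilon)=(1-\rho_*\varepsilon)/\tau$. For $q>\rho_*$, the inequalities $L(0)>L(1/q)\ge L_*(1/q)>0$ give (4). Every other line either starts strictly below $L_*$ at zero, or starts at the same height and falls at least as fast. Hence $L=L_*$ on some interval $[0,\varepsilon_0]$ with $\varepsilon_0>0$. This gives equality in the upper bound of (4) for large $q$, and (5) follows. ∎

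## References

[1] Source manuscript on continuous and integer thresholds for heterogeneous quadratic regularization of optimal transport. The title and authors are omitted in the copy consulted; statement numbers refer to that copy.

[2] R. K. Ahuja, T. L. Magnanti and J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

[3] M. Minoux, Solving integer minimum cost flows with separable convex cost objective polynomially. *Mathematical Programming Study* 26 (1986), 237–239.

[4] K. Murota, H. Saito and R. Weismantel, Optimality criterion for a class of nonlinear integer programs. *Operations Research Letters* 32 (2004), 468–472.

[5] Y. Kobayashi, K. Murota and R. Weismantel, Cone superadditivity of discrete convex functions. *Mathematical Programming* 135 (2012), 25–44.

[6] M. Essid and J. Solomon, Quadratically regularized optimal transport on graphs. *SIAM Journal on Scientific Computing* 40 (2018), A1961–A1986. Statement numbers refer to arXiv:1704.08200.

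[7] A. González-Sanz and M. Nutz, Quantitative convergence of quadratically regularized linear programs. arXiv:2408.04088.
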